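# Slashing Beyond Two-Thirds with History-Dependent Confirmation and an Online Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus protocol is *expensive to attack in the absence of collapse* (EAAC) if every consistency violation costs the attacker stake while honest players lose none. Budish, Lewis-Pye and Roughgarden gave a proof-of-stake protocol that is fast and secure in partial synchrony against a fraction $\rho<1/3$ of the stake. If message delays obey a large bound $\Delta^*$, it is also EAAC against any fraction $\rho^*<1-\rho$. This "two-thirds" threshold is optimal when confirmation depends only on the set of messages received.

We go past the threshold under three assumptions: confirmation may depend on a player's history, at least one honest player is always online, and departing honest validators serve a notice period. For $1-2\rho\le\rho^*<1$, let $d=\max\{2,\lfloor 2\rho/(1-\rho^*)\rfloor\}$. We prove the following.

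- There is an EAAC protocol against a $\rho^*$ fraction of the stake. Its confirmation latency is independent of $\Delta^*$, and its cooldown period for unstaking is $d\Delta^*$ plus two ordinary message delays. The always-online honest players agree on the post-slashing state.
- The coefficient $d$ is optimal for deterministic, signature-based protocols in which those players agree on slashing.
- If $\rho^*<1-2\rho/3$, consistency can also be restored among honest players who were offline for arbitrary periods. For $\rho$ near $1/3$, this raises the threshold from $2/3$ to $7/9$.

## 1. Introduction

### 1.1 The Limits of Targeted Punishment

Slashing is meant to protect a blockchain after its honest-majority assumption has failed. It works only if the culprits are identified, and the penalty agreed upon, before they can withdraw their deposits. Withdrawals are therefore subject to a *cooldown*, which every honest validator must also sit through. This raises two questions.

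- (Q1) How large an attacker can be reliably punished?
- (Q2) How long must the cooldown be to punish an attacker of a given size?

Budish, Lewis-Pye and Roughgarden [5] study slashing with two delay bounds. The bound $\Delta$ holds once the network has stabilized, and a much larger bound $\Delta^*$ holds during an attack. Their main theorem [5, Theorem 5.1] gives a protocol that is live and consistent against a fraction $\rho<1/3$ of the stake, with latency independent of $\Delta^*$, and EAAC against a fraction $\rho^*<2/3$. Larger quorums extend this to $\rho^*<1-\rho$. Their cooldown exceeds $4\Delta^*$, and they show that roughly $\Delta^*$ is necessary.

They also note that an argument of Tas et al. [15] rules out $\rho^*\ge1-\rho$ in their model. Such an attacker can build a second history by itself and publish it after cashing out. The attack works because confirmation in [5] is a function of the *set* of messages received. A player who has followed one history for a year must treat it exactly like one that arrived a moment ago.

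### 1.2 Overview of Results

Our positive results use three assumptions, made precise in Sections 2 and 8.1.

- **(A1)** Confirmation may depend on the player's own history.
- **(A2)** Some honest player, who needs no stake, is always active. We call such players *steady*.
- **(A3)** Honest validators stay active for a bounded notice period after being relieved.

**Possibility of EAAC against any $\rho^*<1$.** Under (A1)–(A3), Theorem 5.1 removes the upper limit on the adversary. It keeps the partial-synchrony guarantees and the slashed fraction of [5]. A violation involving any honest players is punished, and the steady players agree on the resulting log.

A cooldown of $j\Delta^*+2\Delta$, for an integer $j\ge2$, suffices whenever
$$\rho^*<1-\frac{2\rho}{j+1}.$$
In particular, the following values are attainable for every $\rho<1/3$.

| Cooldown (leading term) | $2\Delta^*$ | $3\Delta^*$ | $4\Delta^*$ | $66\Delta^*$ |
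|---|---|---|---|---|
| Adversary punished | $7/9$ | $5/6$ | $13/15$ | $99\%$ |

**Impossibility of a shorter cooldown.** Theorem 4.1 shows that this trade-off is exact, up to lower-order terms, for deterministic signature-based protocols whose steady players agree on slashing. The bound holds even if every player is always active. In the regime $1-2\rho\le\rho^*<1-\rho$ of [5], it raises the known lower bound from about $\Delta^*$ to about $2\Delta^*$.

**Restoring consistency for all honest players.** In Theorem 5.1, a player who confirms the losing fork and then sleeps through the recovery may remain on that fork. Theorem 5.2 removes this restriction when $\rho^*<1-2\rho/3$, again under (A1)–(A3), with cooldown $4\Delta^*+2\Delta$.

### 1.3 Discussion

Some change to the model of [5] is unavoidable, because its threshold is tight there. We do not prove that (A2) and (A3) are each necessary. Nor do we know whether the threshold in Theorem 5.2 is optimal.

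Memory does not by itself solve the problem. Suppose players ignore forks that arrive after a deadline. The attacker can then publish a fork just before the deadline for some players and just after it for others. The first group rolls back after the second has paid the attacker out. A vote cannot reconcile the groups, because the attacker may retain a majority even after all provably guilty validators are removed. Our main technical contribution is a rule that resolves this disagreement with the shortest possible deadline.

As in [5], the analysis ends once a post-slashing state has been agreed upon. We make no attempt to optimize communication.

### 1.4 Further related work

**Recovery: positive results.** Lewis-Pye and Roughgarden [13] recover from repeated violations with rollback $2\Delta^*$, for adversaries below $1-\rho$. CoBRA [3] adds reimbursement of clients for adversaries below $2/3$. Orcaella [11] gives synchronous recovery for a protocol with faster confirmation. Babylon [15] keeps large adversaries slashable by using Bitcoin as an external timestamping service. We know of no earlier EAAC guarantee with bounded cooldown and $\rho^*\ge1-\rho$ that does without an external ledger.

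**Adversarial majorities.** Sridhar et al. [14] show how resilience depends on whether clients stay online and relay messages. Synchronous protocols can tolerate almost any adversary when clients do both [6, 8, 10, 14]. Our protocols must also be secure in partial synchrony and confirm well within $\Delta^*$. Violations are therefore possible, and the task is to punish them. Logs that are part of a player's state, as in (A1), also appear in [12].

**Techniques.** We borrow several ideas:

- an extra signing round for accountability [7];
- waiting one round trip for a conflict [1, 13], and freezing on seeing one [14];
- Dolev–Strong broadcast [8], with Buterin's extension to observers [6].

Our lower bound adapts the chain-of-groups argument for broadcast [2, 9]. Lemma 8.2 is related to the trust-graph diameter bound of Wan et al. [16]. The two-quorum count that makes our upper and lower bounds meet is, to our knowledge, new.

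## 2. The model

We follow [5, Section 2], restricted to deterministic proof-of-stake protocols whose only cryptographic primitive is an ideal signature scheme.

**Players and messages.** Players own disjoint sets of identifiers. At each timeslot $t=0,1,\dots$, a player is active or inactive, and active players know $t$. A fixed, unknown set of players is Byzantine. These players are coordinated and always active.

A message disseminated at $t$ arrives no earlier than $t+1$. Any player active at a timeslot $t'\ge\max\{t,\mathrm{GST}\}+\Delta$, including the sender, has received it by $t'$. The bound $\Delta\ge1$ is known and GST is not. In a *$\Delta^*$-execution* the same holds for every $t'\ge t+\Delta^*$, where $\Delta^*\ge\Delta$ is known.

**Logs.** The environment sends signed transactions to players. At each timeslot an honest player confirms a finite sequence of transactions, its *log*. Two logs are *compatible* if one is a prefix of the other. A *consistency violation* occurs if two logs confirmed by honest players are incompatible, or if an honest player's log fails to extend one of its earlier logs.

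A protocol is *live* with parameter $T_l$ if a transaction given to an honest player at $t$ is in the log of every honest player active at any $t'\ge\max\{t,\mathrm{GST}\}+T_l$.

**Stake.** As in the protocol of [5], each staked identifier holds one unit, and at most $n$ identifiers are staked at once. A transaction may name identifiers that *leave* and identifiers that *join*. It takes effect if the former are staked, the latter have never been staked, and the limit $n$ is respected. Let $V(T)$ be the set of identifiers staked after the environment's transactions in the log $T$.

A protocol separately specifies which identifiers each log *slashes*. This set can only grow as the log is extended.

An execution is *$\rho$-bounded* if, for every prefix $T$ of a log confirmed by an honest player, $V(T)$ is non-empty and at most a $\rho$ fraction of it is Byzantine. We work in the *quasi-permissionless* setting: whenever an active honest player has log $T$, the honest owners of $V(T)$ are active.

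**The additional assumptions.** Under (A1), a player's log may be any function of what it has received and when. Under (A2), we consider only executions with a steady player. Under (A3), honest validators serve a notice period of $O\big((n+\frac1{1-\rho^*})\Delta^*\big)$ timeslots, as specified in Section 8.1. The notice period requires only that they stay online; it does not delay their payout.

## 3. The cost of an attack

An *investment function* $R(id,t)\in\{0,1\}$ records whether the deposit of $id$ is in escrow at timeslot $t$. It is determined by the execution up to $t$. A log is *permanent* for a player if that player's log extends it at all sufficiently late timeslots.

**Definition 3.1.** Let $\alpha<1$. A protocol is *$(\alpha,\rho,\rho^*)$-EAAC* with respect to $R$ if it meets two requirements. First, it is live and consistent in all $\rho$-bounded executions, with $T_l$ independent of $\Delta^*$. Second, every $\rho^*$-bounded $\Delta^*$-execution satisfies the following.

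- **(E1)** No log confirmed by an honest player slashes an honest identifier.
- **(E2)** A log that slashes someone and is permanent for one steady player is permanent for all steady players.
- **(E3)** If there is a consistency violation, then there is a log $T^*$, permanent for all steady players, such that at all sufficiently late timeslots:
  - the steady players' logs are pairwise compatible;
  - the total Byzantine investment is positive, and at most an $\alpha$ fraction of it is unslashed by $T^*$.

The protocol is *fully* EAAC if the compatibility in (E3) holds among all active honest players.

To compare with [5], value a set of players at the part of their investment that the longest steady log does not slash. Leave the value undefined when the steady logs conflict. Then (E1) and (E3) give conditions (a) and (b) of [5, Definition 3.1], while (E2) expresses agreement on the post-slashing state. For a fully EAAC protocol, the value may be left undefined whenever any two active honest players conflict, as with the consistency-respecting valuations of [5].

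The next definition is the liquidity condition of [5], required in $\rho$-bounded executions and measured from confirmation of the exit.

**Definition 3.2.** $R$ has *cooldown* $\Gamma$ if the following holds. Let $\mathcal E$ be a $\rho$-bounded execution in which an honest player $q$ has, at $t\ge\mathrm{GST}$, a log in which $id$ has left. Suppose $q$ is active at $t+\Gamma$. Then $R(id,t')=0$ for all $t'\ge t+\Gamma$, in every execution in which $q$ is honest and has the same view as in $\mathcal E$ through $t+\Gamma$.

From now on we assume $0<\rho<1/3$ and $1-2\rho\le\rho^*<1$, and write
$$h=1-\rho^*,\qquad d=\max\{2,\lfloor2\rho/h\rfloor\},\qquad \alpha^*=1-\frac{1-2\rho}{\rho^*}.$$
Smaller adversaries are covered by the case $\rho^*=1-2\rho$.

## 4. An impossibility result

**Theorem 4.1 (Lower Bound on the Cooldown).** *Suppose $hn/2$ is an integer. Consider a deterministic, signature-based protocol that is $(\alpha,\rho,\rho^*)$-EAAC for some $\alpha<1$, with liveness parameter $T_l$ and cooldown $\Gamma$. If $\Delta^*\ge2T_l+3$, then*
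$$\Gamma\ \ge\ d(\Delta^*-1)-2T_l-1.$$
*This holds even under (A1) and with all players always active.*

The proof is in Section 7.

## 5. Slashing beyond two-thirds: possibility results

**Theorem 5.1 (EAAC Against Any $\rho^*<1$).** *In the quasi-permissionless setting with (A1)–(A3), there is a proof-of-stake protocol that is $(\alpha^*,\rho,\rho^*)$-EAAC, with $T_l=O(n\Delta)$ and cooldown $d\Delta^*+2\Delta$.*

The investment function in this theorem is of the canonical kind used in [5]: it reflects confirmed joins and exits after a delay. Together with Theorem 4.1, the result shows that the optimal cooldown is $(d+o(1))\Delta^*$ as $\Delta^*\to\infty$, whenever $hn/2$ is an integer.

**Theorem 5.2 (Restoring Consistency for All Honest Players).** *Suppose also that $\rho^*<1-2\rho/3$. In the same setting, there is a proof-of-stake protocol that is fully $(\alpha^*,\rho,\rho^*)$-EAAC, with $T_l=O(n\Delta)$ and cooldown $4\Delta^*+2\Delta$.*

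The proofs are in Sections 8 and 9.

## 6. Overview of the protocol

**Leads.** The validators of each block certify a child of that block, and each signs at most one child. Every player notes which certified child it saw first and how long that child remained the only one. We call this duration the *lead*. A player approves the withdrawals in a block once its own lead exceeds $d\Delta^*$ and a quorum has attested to the same.

**Reviews.** Validators later broadcast their first child and its lead. We place these reports on a star with one leg per child. Honest reports lie within $2\Delta^*$ of each other, so they form a cluster of weight at least $h$. Overlapping clusters are merged into *classes*. The adversary can create false classes, but a player who stayed online knows the true one, because that class contains its own observation.

**The key count.** Suppose one class contained grounds for paying out on two different children. It would then stretch a distance $d\Delta^*$ along both legs, and so contain $d+1$ clusters along the way. The weight of these clusters can be charged to validators missing from one or the other attesting quorum. This gives $(d+1)h\le2\rho$, which is false. Each class therefore has at most one child that it is obliged to keep.

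**Recovery.** The steady players keep that child, resolve any later forks in the same way, and append a slashing transaction. If an honest player has to roll back, then nobody was paid out at that fork.

## 7. The lower bound: the proof of Theorem 4.1

**The intuition.** Arrange the players in a line along which news travels one step per $\Delta^*$. A further player runs one copy of itself at each end and cashes out at both, on conflicting logs. Any two neighbours might be the honest players, so the whole line must reach the same final log and none of its members can be slashed. One end must then roll back with nobody left to punish.

**The formal proof.** Put $m=\lfloor2\rho/h\rfloor\ge1$, $g=hn/2$, $\delta=\Delta^*-1$ and $\tau=T_l+1$, so that $\delta\ge2\tau$. Suppose the bound fails, that is,
$$T_l+\Gamma<d\delta-\tau.\tag{1}$$

The players are $p_0,\dots,p_m$ and $e$, all always active. Each $p_j$ starts with $g$ staked identifiers. Player $e$ owns just the remaining $n-(m+1)g\ge(1-2\rho)n$ staked identifiers.

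The transaction $\mathtt{tr}_L$ makes all of $e$'s identifiers leave and equally many fresh identifiers of $p_0$ join. The transaction $\mathtt{tr}_R$ does the same with $p_m$ in place of $p_0$. After any log, exactly $n$ identifiers are staked and each $p_j$ owns at least $g$ of them.

Assign two times $(\ell_j,r_j)$ to each $p_j$:

- if $m\ge2$, let $\ell_j=\max\{0,j\delta-\tau\}$ and $r_j=(m-j)\delta$;
- if $m=1$, let $(\ell_0,r_0)=(0,2\delta-\tau)$ and $(\ell_1,r_1)=(\delta,\delta-\tau)$.

In both cases $\ell_j$ is non-decreasing and $r_j$ is non-increasing, in steps of at most $\delta$. Moreover,
$$\ell_j+\tau\le r_j\ \text{ for } j\le m/2,\qquad r_j+\tau\le\ell_j\ \text{ for } j>m/2.\tag{2}$$

**A virtual execution.** The parties are the $p_j$ and two copies $e_L,e_R$ of $e$, with times $(0,\infty)$ and $(\infty,0)$. All run the honest code. The environment gives $\mathtt{tr}_L$ to $p_0$ at time $0$, and $\mathtt{tr}_R$ to $p_m$ at time $r_m$.

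A message sent at $t$ by a party with times $(\ell,r)$ is *left* if $t\ge\ell$ and *right* if $t\ge r$. It may be both or neither. A party with times $(\ell',r')$ receives it at the earliest timeslot that is at least $t+1$, at least $\ell'$ if the message is left, and at least $r'$ if it is right.

**Executions $X_i$.** Let $i\le m/2$. In $X_i$, the players $e,p_0,\dots,p_i$ are honest, $e$ plays the role of $e_L$, and only $\mathtt{tr}_L$ is issued. Each $p_j$ with $j>i$ is Byzantine. It follows the honest code before $r_j$ and is silent from then on. Messages follow the virtual schedule as though none were right, with Byzantine recipients imposing their own delays.

This execution is partially synchronous with $\mathrm{GST}=\ell_i$. It is $\rho$-bounded because $mg\le\rho n$.

In the virtual execution, a party receives no right message before its own time $r$. By induction on $t<r_i$, every party with $r>t$ therefore has the same view at $t$ in both executions. In particular, $p_i$ has the same view before $r_i$. By liveness and (2), in the virtual execution $p_i$ confirms at $\ell_i+T_l$ a log that contains $\mathtt{tr}_L$ but not $\mathtt{tr}_R$.

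For $i>m/2$, define $X_i$ symmetrically, with $\mathrm{GST}=r_i$. Then $p_i$ has its virtual view before $\ell_i$. At $r_i+T_l$ it confirms a log that contains $\mathtt{tr}_R$ but not $\mathtt{tr}_L$. Logs of the two kinds are incompatible.

**Executions $W_i$.** For $0\le i<m$, let only $p_i$ and $p_{i+1}$ be honest. The Byzantine players receive honest messages after one timeslot and simulate all the other virtual parties.

The virtual delay between $p_i$ and $p_{i+1}$ is at most $\delta$. The two arrival times $s,s'$ of a simulated message at these players differ by at most $\delta$. The adversary disseminates such a message at $\min\{s,s'\}-1$, so its delays are at most $\Delta^*$. All delays are $1$ after the largest finite $\ell_j$ or $r_j$.

Thus $W_i$ is a $\Delta^*$-execution in which both honest players have their virtual views forever. It is $\rho^*$-bounded because $2g=hn$.

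**Analysis.** The execution $W_{\lfloor m/2\rfloor}$ has a consistency violation. By (E3), some log $T^*$ that slashes someone is permanent for its honest players. Applying (E2) in each $W_i$ in turn, $T^*$ is permanent for every $p_j$. Any other permanent log of a $p_j$ is a prefix or an extension of $T^*$. By (E2) again, all the $p_j$ have the same permanent logs.

Each $p_j$ is honest in some $W_i$. So by (E1), these logs slash only identifiers of $e$.

If $m=1$, then $W_0$ has a violation. If $m\ge2$, the early logs of $p_0$ and $p_m$ are incompatible, so one of them is not permanent. Hence $W_0$ or $W_{m-1}$ has a violation.

Suppose $W_0$ does. By (1), $T_l+\Gamma<r_0$, so $p_0$ has the same view in $W_0$ and $X_0$ through $T_l+\Gamma$. In $X_0$ we have $\mathrm{GST}=0$, and $p_0$ has confirmed the exit of $e$ at $T_l$. By Definition 3.2, $e$ has no investment in $W_0$ from $T_l+\Gamma$ on.

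If instead $m\ge2$ and $W_{m-1}$ has a violation, the same argument applies to $p_m$, since $r_m=0$ and $T_l+\Gamma<\ell_m$.

In either case there is a violation, yet no permanent log slashes any remaining investment. This contradicts (E3). $\square$

## 8. The protocol: the proof of Theorem 5.1

### 8.1 The formal specification

The protocol has a waiting parameter $w$. We take $w=d$ here and $w=4$ in Section 9. Set
$$\Lambda=(2\lfloor2/h\rfloor+3)\Delta^*,\qquad D=\Lambda+(4n+2)\Delta^*.$$
In both cases $w\ge2$, $(w+1)h>2\rho$ and $w\Delta^*<\Lambda$.

Honest players relay everything they receive at once, including messages embedded in other messages. So the delay bounds of Section 2 apply to anything that an honest player has.

We use the following standard fact. It is provided by single-shot Tendermint with rotating leaders; see [4] and [5, Section 9.1].

**Fact 8.1.** *There is a deterministic consensus protocol for $k\le n$ participants with synchronized clocks, and a bound $\tau_0=O(n\Delta)$, with the following property. Suppose fewer than $k/3$ participants are Byzantine. Suppose every honest participant enters with a valid input by a timeslot $s\ge\mathrm{GST}$, and is active from entry until $s+\tau_0$. Then by $s+\tau_0$ all honest participants decide the same valid value.*

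**Blocks.** The genesis block $b_0$ has the empty log. The *validators* of a block $b$ are the identifiers in $V(b):=V(\log(b))$, and a player acts for each validator it owns. A *quorum* for $b$ is a non-empty set of at least $(1-\rho)|V(b)|$ of them.

A *child* of $b$ consists of $b$ together with lists of environment transactions, tagged with $b$, one signed by each member of a quorum. Its log is $\log(b)$ followed by the new listed transactions in a fixed order. A block counts as its own ancestor and descendant.

A set of messages *certifies* $b$ if, for each ancestor $c\ne b_0$ of $b$, it contains $c$ and votes for $c$ from a quorum for $c$'s parent. A player *holds* the blocks that its messages certify. It holds $c$ *alone* at $t$ if it is active at $t$ and holds $c$ but no sibling of $c$.

For a given $b$, let $a_p$ be the first timeslot at which $p$ holds a child of $b$, and $z_p$ the first at which it holds two. Either may be infinite.

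**Rule 1 (voting).** On first holding $b$, a validator of $b$ signs and disseminates the list of environment transactions it has. Once it has lists from a quorum, it enters an instance of Fact 8.1 with the resulting child as input. The valid values are the children of $b$. It votes for the child it decides, and for no other.

**Rule 2 (seals and attestations).** If a validator $v$ of $b$ holds a child $c$ alone at $a_v$, it signs a *seal* for $c$. If it holds $c$ alone at $a_v+w\Delta^*$, it signs an *attestation* for $c$. Both are disseminated. An attestation also counts as a seal.

**Rule 3 (the review of $b$).** Consider the pairs $(c,\lambda)$, where $c$ is a child of $b$ and the *lead* $\lambda$ lies in $\{0,\dots,\Lambda\}$. Identify all pairs with $\lambda=0$ as one point, the *centre*. The *leg* of $c$ consists of the points $(c,\lambda)$ with $\lambda>0$. The distance between two points is $|\lambda-\lambda'|$ if they share a leg, and $\lambda+\lambda'$ otherwise.

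The *record* of $p$ is the point $(c,\min\{z_p-a_p,\Lambda\})$, where $c$ is a child that $p$ holds at $a_p$.

Player $p$ measures local time $u$ from the timeslot $a_p+\Lambda+2\Delta^*$. For $0\le u\le4n\Delta^*$ it acts as follows.

- At $u=0$, each validator signs and disseminates a *report*. This contains its record and all the blocks, votes, seals and attestations it has.
- Suppose $p$ has a report carrying signatures of $j\ge1$ validators of $b$, including its author. If $u\le(4j-2)\Delta^*$, then $p$ *accepts* the report. If $u\le4j\Delta^*$, then each validator of $p$ that has not yet signed the report signs and disseminates it.

At timeslot $a_p+D$, player $p$ computes a *verdict* as follows. Write $k=|V(b)|$.

1. The *pool* consists of the accepted reports and their contents.
2. A validator is *retained* if it is the author of exactly one accepted report, and its reported record agrees with its seals and attestations in the pool. A seal for $c$ requires the record to be on the leg of $c$. An attestation also requires a lead above $w\Delta^*$. Let $\mu(K)$ be the number of retained validators whose record is in $K$.
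3. A set $K$ of points is *plausible* if its diameter is at most $2\Delta^*$ and $\mu(K)\ge hk$. The *classes* are those of the equivalence relation generated by lying in a common plausible set.
4. A class *claims* $c$ if it contains a point $(c,\lambda)$ with $\lambda>w\Delta^*$, the pool certifies $c$, and the pool contains attestations for $c$ from a quorum.
5. Take the class of $p$'s own record. If it contains a point $(c,\Lambda)$, the verdict is *clean*, with *successor* $c$.
6. Otherwise the verdict is *guilty*. Its *culprits* are the validators with votes for two children of $b$ in the pool. Its successor is the child that this class claims. If there is none, then by default the verdict has no successor.

Lemma 8.2 shows that the successor is well defined. The player *adopts* the verdict only if it was active throughout $[a_p-1,a_p+D]$.

**Rule 4 (confirmation).** Each player keeps a *tip*, initially $b_0$, and confirms the log of its tip. At each active timeslot it *walks* from $b_0$. At a block $b$:

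- if it has adopted a clean verdict on $b$, it moves to the successor;
- if it has adopted no verdict on $b$, holds a child alone, and has seals for that child from a quorum, it moves to that child;
- otherwise it stops.

If the walk ends at a descendant of the tip, that block becomes the tip.

**Rule 5 (recovery).** Suppose a player's walk stops at a block $b$ on which it has adopted a guilty verdict, with pool $P$. The player takes no further walks. It sets $y:=b$ and $F:=\emptyset$, and repeats the following while $P$ certifies a child of $y$:

- wait until it has adopted a verdict on $y$, and add any culprits to $F$;
- if the verdict has a successor, replace $y$ by it, and otherwise exit the loop.

It then confirms, forever, $\log(y)$ followed by a special transaction that slashes $F$. No other transaction slashes anyone.

We say that a player *confirms* the ancestors of its tip or, once it has finished recovery, the ancestors of $y$. Rules 1–3 and 6 continue to run during and after recovery.

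**Rule 6 (clearing).** A player $p$ *clears* a child $c$ of $b$ when it confirms $c$ and either:

- it has adopted a clean verdict on $b$ with successor $c$; or
- the timeslot is at least $a_p+w\Delta^*$, it holds $c$ alone, and it has attestations for $c$ from a quorum.

**The investment function.** A block is *settled* once each of its ancestors other than $b_0$ has been cleared by some honest player. We set $R(id,t)=1$ exactly when $id$ is a validator of some block settled by $t$ and has not left in any block settled by $t$. The approval of any one honest player therefore suffices for a payout.

**The notice period.** Assumption (A3) is the following. If some honest player ever confirms $b$, then each honest validator $v$ of $b$ is active from the first timeslot at which any honest player holds $b$ until $a_v+D$.

### 8.2 The structure of classes

The next lemma makes no assumption about the network or the adversary.

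**Lemma 8.2.** *For any pool:*

*(a) a class claims at most one child;*

*(b) a class that contains $(c,\Lambda)$ contains only points $(c,\lambda)$ with $\lambda>2\Delta^*$.*

*Proof.* Fix a child $c$. Let $f$ equal the lead on the leg of $c$, and minus the lead elsewhere. Then $f$ is 1-Lipschitz. We first show that if a class contains a point with $f\le x$ and a point with $f>x+2m\Delta^*$, for an integer $m\ge0$, then
$$\mu(f\le x+2m\Delta^*)+\mu(f>x)\ \ge\ (m+1)hk.\tag{3}$$

Put $x_j=x+2j\Delta^*$ and $\mu_j=\mu(x_{j-1}<f\le x_j)$. The two points are joined by a chain of overlapping plausible sets. So for each $j\in\{0,\dots,m\}$, some plausible set has a point with $f\le x_j$ and a point with $f>x_j$. By the diameter bound, this set lies within $x_{j-1}<f\le x_{j+1}$. Hence $\mu_j+\mu_{j+1}\ge hk$. Summing over $j$ gives
$$(\mu_0+\dots+\mu_m)+(\mu_1+\dots+\mu_{m+1})\ge(m+1)hk,$$
which implies (3).

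(a) Suppose a class claims both $c$ and $c'\ne c$. Apply (3) with $x=-w\Delta^*$ and $m=w$. Retained attesters of $c$ have $f>w\Delta^*$, so the first term counts only validators outside a quorum and is at most $\rho k$. Retained attesters of $c'$ have $f<-w\Delta^*$, so the second term is also at most $\rho k$. This gives $(w+1)h\le2\rho$, a contradiction.

(b) Suppose the class also has a point with $f\le2\Delta^*$. Apply (3) with $x=2\Delta^*$ and $m=\lfloor2/h\rfloor$, noting that $\Lambda>x+2m\Delta^*$. The left side is at most $2k$ and the right side exceeds $2k$, a contradiction. $\square$

### 8.3 Establishing consistency, liveness and the cooldown

Fix a steady player $o$ for the rest of the paper.

**Lemma 8.3.** *In $\rho$-bounded executions, the protocol is consistent and is live with $T_l=9\Delta+2\tau_0$. The function $R$ has cooldown $w\Delta^*+2\Delta$.*

*Proof.* *Consistency.* We show by induction on height that the blocks held by honest players form a single chain, and that $o$ confirms each of them.

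Suppose $o$ confirms $b$, so that the stake bound and (A3) apply to $b$. Two quorums share at least $(1-2\rho)|V(b)|>\rho|V(b)|$ validators. Hence at most one child $c$ of $b$ is ever certified. Every honest record is then $(c,\Lambda)$, so every adopted verdict on $b$ is clean with successor $c$.

If an honest player holds $c$ at $t$, all honest validators of $b$ seal it by $\max\{t,\mathrm{GST}\}+\Delta$, and they form a quorum. The same is true for the ancestors of $c$. So every honest player active at or after $\max\{t,\mathrm{GST}\}+2\Delta$ confirms $c$. This completes the induction. Tips only advance along this chain and nobody starts recovery, so the protocol is consistent.

*Liveness.* If an honest player holds $b$ at $t\ge\mathrm{GST}$, then one holds a child of $b$ by $t+3\Delta+\tau_0$. Suppose not. By (A3), the honest validators of $b$ stay active until then. They send lists by $t+\Delta$ and enter consensus by $t+2\Delta$. They vote for the same child by $t+2\Delta+\tau_0$, and these votes arrive $\Delta$ later, a contradiction.

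Now let an honest player receive a transaction at $t$, and put $t_0=\max\{t,\mathrm{GST}\}+\Delta$. Let $b$ be the highest block held by an honest player at $t_0$. A grandchild of $b$ is held by $t_0+6\Delta+2\tau_0$. It includes an honest list signed after $t_0$, so its log contains the transaction. From $2\Delta$ later, all active honest players confirm it.

*Cooldown.* Let $q$ have tip $x$ at $t\ge\mathrm{GST}$. For each ancestor $c\ne b_0$ of $x$, the honest validators of its parent hold $c$ by $t+\Delta$ and attest to it by $t+\Delta+w\Delta^*$. If $q$ is active at $t+w\Delta^*+2\Delta$, it has cleared all these blocks by then, so $x$ is settled. Clearing depends only on $q$'s view, and settlement is never undone. $\square$

### 8.4 Properties of a review

From now on, consider a $\rho^*$-bounded $\Delta^*$-execution.

**Lemma 8.4.** *If an honest player holds $c$ alone at $s$ and at $t\ge s+2\Delta^*$, then no honest player ever holds a sibling of $c$ alone.*

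*Proof.* An honest player holding a sibling alone at $s'$ does not hold $c$, so $s'<s+\Delta^*$. The first player then holds that sibling at $t$, a contradiction. $\square$

For the rest of this subsection, let $b$ be a block that some honest player confirms, and suppose an honest player holds a child of $b$. Let $a$ be the first timeslot at which one does.

Call an honest player $p$ *attentive* if $a_p\le a+\Delta^*$ and $p$ is active throughout $[a_p,a_p+D]$. Honest validators are attentive by (A3), and there are at least $hk$ of them. A player that adopts a verdict is also attentive: it is active and holds no child at $a_p-1$, so $a_p-1<a+\Delta^*$.

**Lemma 8.5.** *All attentive players have the same pool, and their records lie in the same class. They therefore compute the same verdict. Every honest validator is retained.*

*Proof.* *The pool.* The local clocks of attentive players differ by at most $\Delta^*$. Whatever one of them has or sends at local time $u$, all have by local time $u+2\Delta^*$, provided this is at most $4n\Delta^*$.

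Suppose an honest validator signs a report on which it has $j\le n-1$ other signatures, with $j=0$ if it is the author. It does so at a local time of at most $4j\Delta^*$. Every attentive player has $j+1$ signatures by local time $(4(j+1)-2)\Delta^*$, and accepts.

Conversely, suppose an attentive player accepts a report with $j$ signatures. Each honest validator has these signatures by local time $4j\Delta^*$, and signs if it has not already. So each attentive player accepts exactly the reports that an honest validator signs. Each honest validator is the author of exactly one report, which agrees with its seal and attestation, so it is retained.

*The records.* Let $p$ and $q$ be attentive, with leads $\lambda_p\ge\lambda_q$. We show that their records are within $2\Delta^*$ of each other.

If the records are on different legs, each player receives the other's first child within $\Delta^*$. So $z_p\le a_q+\Delta^*$ and $z_q\le a_p+\Delta^*$, which gives $\lambda_p+\lambda_q\le2\Delta^*$.

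Otherwise their distance is $\lambda_p-\lambda_q$. If this is positive, then $\lambda_q<\Lambda$ and $z_q=a_q+\lambda_q$. Player $p$ is active at $z_q+\Delta^*$, so $\lambda_p\le z_q+\Delta^*-a_p\le\lambda_q+2\Delta^*$.

The records of the attentive players therefore form a plausible set. $\square$

We can now speak of *the* verdict on $b$. Call a child $c$ *firm* if every honest validator's record is on the leg of $c$ with lead above $2\Delta^*$.

**Lemma 8.6.**

*(i) If the verdict is clean, its successor is firm, and no honest player ever holds another child alone.*

*(ii) If the verdict is guilty, there are at least $(1-2\rho)k$ culprits, all Byzantine. Moreover, if an honest player holds a child of $b$ alone at $t$, then $t<a+D$ and the pool contains every block, vote, seal and attestation that this player has at $t$.*

*(iii) If an honest player clears a child $c$, then $c$ is the successor and no honest player ever holds another child alone. If $w=4$, then $c$ is firm.*

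*Proof.* (i) Firmness follows from Lemmas 8.2(b) and 8.5. An honest validator $v$ then holds the successor alone at $a_v$ and at $a_v+2\Delta^*$, so Lemma 8.4 applies.

(ii) Let $v$ be an honest validator. Its lead is below $\Lambda$, so $z_v<a_v+\Lambda$ and its report certifies two children. The two quorums share at least $(1-2\rho)k$ validators, and honest validators vote only once.

If an honest player holds a child alone at $t$, then $t<z_v+\Delta^*<a_v+\Lambda+\Delta^*<a+D$. Everything it has at $t$ has reached $v$ when $v$ reports at $a_v+\Lambda+2\Delta^*$.

(iii) If $c$ is cleared by a clean verdict, use (i). Otherwise some honest $p$ holds $c$ alone at $a_p$ and at some $t\ge a_p+w\Delta^*$, and has a quorum of attestations at $t$. By Lemma 8.4, no honest player ever holds another child alone.

No honest player holds another child at or before $t-\Delta^*$, which is at least $a+(w-1)\Delta^*$. Each honest validator $v$ has $a_v\le a+\Delta^*$. So its record is on the leg of $c$, with lead above $(w-2)\Delta^*$. For $w=4$, this says that $c$ is firm.

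If the verdict is clean, its successor is firm and must therefore be $c$. If it is guilty, then by (ii) the pool certifies $c$ and contains the attestations. Either some honest validator's lead exceeds $w\Delta^*$, or the honest validators' records together with $(c,w\Delta^*+1)$ form a plausible set. In both cases their class claims $c$, so $c$ is the successor. $\square$

### 8.5 Completing the proof: establishing the EAAC property

Define the *main line* $b_0,b_1,\dots$ by following the successors in $o$'s verdicts. Note that $o$ adopts a verdict on a block no later than on any descendant of it. There are two cases.

- **Case 1.** No guilty verdict is met. The line is infinite, or it ends at a block of which no honest player ever holds a child.
- **Case 2.** The first guilty verdict is on $b_i$, with pool $P$. Then $o$ starts recovery at $b_i$, and the line continues through the values taken by $y$ in Rule 5. The pool is finite, and $o$ adopts a verdict on every block of which it holds a child. So $o$ finishes with some log $T^*$.

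Let $J$ be the set of indices $j$ for which the verdict on $b_j$ is used in this construction. It is an initial segment of the non-negative integers.

Player $o$ confirms every block of the main line, so Section 8.4 applies to $b_j$ for all $j\in J$. In Case 2 this holds because $o$ confirms $T^*$. In Case 1 we use induction. If $o$ confirms $b_0,\dots,b_j$, then by Lemma 8.6(i) no honest walk leaves the line at any of these blocks. So $o$'s tip is always an ancestor or a descendant of $b_{j+1}$. Once $o$ has the verdict on $b_j$, its walk reaches $b_{j+1}$, and it confirms that block.

**Lemma 8.7.**

*(a) Suppose an honest walk moves from $b_j$ to a child $c$ that is not on the main line. Then $j\in J$, the verdict on $b_j$ is guilty, the player holds $c$ alone with a quorum of seals, and no honest player ever clears a child of $b_j$.*

*(b) Honest players start recovery only in Case 2, and only at $b_i$. All who finish confirm $T^*$. In Case 2, all steady players finish.*

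*(c) Every settled block is on the main line.*

*Proof.* (a) We first show that $j\in J$. This is immediate in Case 1, and in Case 2 if $j\le i$. If $j>i$, the walk passed $b_i$. The verdict there is guilty, so the player held a child of $b_i$ alone at that timeslot. By Lemma 8.6(ii), $P$ certifies $c$, and hence $j\in J$.

It follows that $c$ is not the successor of $b_j$, so the move used the second clause of Rule 4. By Lemma 8.6(i), the verdict is not clean. By Lemma 8.6(iii), no child of $b_j$ is cleared.

(b) By (a), no walk leaves the line before a guilty verdict. So recovery can start only in Case 2, at a descendant of $b_i$.

Let $a$ be the first timeslot at which an honest player holds a child of $b_i$. A verdict on a descendant of $b_i$ is adopted no earlier than $a+D$. By Lemma 8.6(ii), no walk passes $b_i$ that late. So recovery starts at $b_i$. By Lemma 8.5, all players in recovery use the same pool and the same verdicts. Steady players adopt all of these verdicts, so they finish.

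(c) A cleared block was confirmed by an honest player. If it is off the main line, then by (b) it was visited by a walk. By (a), its parent is then also off the main line. So a path of cleared blocks from $b_0$ never leaves the line. $\square$

*Proof of Theorem 5.1.* Lemma 8.3 gives the guarantees for $\rho$-bounded executions, and the cooldown. By Lemma 8.7(b), the only log confirmed by an honest player that slashes anyone is $T^*$. It slashes only culprits, and all steady players confirm it. This gives (E1) and (E2).

For (E3), suppose there is a consistency violation. If no walk ever left the main line, all tips would advance along it, and $T^*$ (if it exists) would extend all their logs. There would then be no violation. So by Lemma 8.7(a),
$$\text{for some } j\in J,\text{ no honest player ever clears a child of } b_j.\tag{4}$$

Take the least such $j$. The verdict on $b_j$ is guilty, since otherwise $o$ would clear its successor. We are therefore in Case 2, and $T^*$ slashes the culprits of this verdict.

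By minimality and Lemma 8.6(iii), each of $b_1,\dots,b_j$ is cleared. So at all late timeslots the settled blocks are exactly $b_0,\dots,b_j$, and $R(\cdot,t)$ is the indicator function of $V(b_j)$.

At most $\rho^*|V(b_j)|$ of these identifiers are Byzantine. By Lemma 8.6(ii), at least $(1-2\rho)|V(b_j)|>0$ of them are Byzantine and slashed. The unslashed fraction of the Byzantine investment is therefore at most $1-(1-2\rho)/\rho^*=\alpha^*$. Finally, the steady players' logs all eventually equal $T^*$. $\square$

## 9. Players who sleep: the proof of Theorem 5.2

**The intuition.** A player who missed a review needs to know whether its fork has been abandoned. It can safely give up a block once too few validators can still claim a long lead for it. When $3h>2\rho$, the review can ensure that every confirmed block it rejects fails this test.

**Changes to the protocol.** Assume $3h>2\rho$ and set $w=4$. Let $c$ be a child of $b$, and let $N$ be a set of messages. A validator of $b$ *supports* $c$ in $N$ if $N$ contains neither

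- a seal by that validator for another child of $b$, nor
- a report on $b$, authored by that validator, with a record outside $\{(c,\lambda):\lambda>2\Delta^*\}$.

The child $c$ is *viable* in $N$ if at least $hk$ validators support it. Adding messages cannot restore viability. A firm child is always viable, because all honest validators support it.

Call a child *eligible* if it is certified, sealed by a quorum and viable, all within the pool. We make two changes.

1. *The default successor.* Suppose the verdict is guilty and the class claims no child. If exactly one child is eligible, it is the successor. Otherwise, if the class lies within the leg of an eligible child, that child is the successor. Otherwise there is none.
2. *Retreat.* At the end of each active timeslot, a player that has not finished recovery examines the ancestors of its tip other than $b_0$. If any is not viable in its messages, it moves its tip to the parent of the earliest such block.

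The new default depends only on the pool and the class. Lemmas 8.2 and 8.4–8.6 are therefore unaffected.

**Lemma 9.1.** *In the setting of Section 8.4, suppose the verdict on $b$ is guilty. Suppose an honest player holds a child $c$ alone while it has a quorum of seals for $c$. If $c$ is viable in the pool, then $c$ is the successor.*

*Proof.* By Lemma 8.6(ii), $c$ is eligible.

Any child $c'$ claimed by the honest validators' class is also eligible. Its attestations count as seals. In addition, a point $(c',\lambda)$ with $\lambda>4\Delta^*$ lies in some plausible set, and the at least $hk$ retained validators with records in that set support $c'$. So if $c$ is the only eligible child, it is the successor.

Now suppose another child $c'$ is eligible. Within the pool, let:

- $A$ and $A'$ be the sets of supporters of $c$ and $c'$;
- $U$ and $U'$ be the sets of validators with no seal for $c$ and with no seal for $c'$, respectively;
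- $Z$ be the set of retained validators with lead at most $2\Delta^*$.

Then $A'\subseteq U$ and $A\subseteq U'$. The set $Z$ is disjoint from $A\cup A'$. Also $Z\subseteq U\cup U'$, because a retained validator seals at most one child. Hence
$$2hk+|Z|\le|A|+|A'|+|Z|\le|U|+|U'|\le2\rho k,$$
and so $|Z|<hk$.

A set of diameter at most $2\Delta^*$ that contains the centre or meets two legs has all its leads at most $2\Delta^*$. No such set is plausible, so the honest validators' class lies within one leg.

Since $|Z|<hk$, some honest validator has lead above $2\Delta^*$. By Lemma 8.4, its record is on the leg of $c$. The class therefore lies within that leg, and $c$ is the successor either by a claim or by default. $\square$

*Proof of Theorem 5.2.* In a $\rho$-bounded execution, the honest validators always support the unique certified child, and they number at least $(1-\rho)k\ge hk$. Nobody retreats, so Lemma 8.3 holds, with cooldown $4\Delta^*+2\Delta$.

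Consider a $\rho^*$-bounded $\Delta^*$-execution. Successors of clean verdicts are firm and hence always viable. So $o$ still confirms the whole main line, and Lemma 8.7 holds with the same proof. This gives (E1) and (E2).

Suppose there is a consistency violation. If some walk leaves the main line, then (4) holds as before. Otherwise some player retreats because a block $b_{j+1}$ of the line is not viable. That block is not firm, so by Lemma 8.6(iii) no child of $b_j$ is ever cleared. Thus (4) holds in this case too, and the rest of the proof of (E3) is unchanged.

It remains to show compatibility among all active honest players. In Case 2 the set $J$ is finite. At all sufficiently late timeslots, every active honest player has the pools of the verdicts on all $b_j$ with $j\in J$, because $o$ has relayed them.

Take such a player that has not finished recovery. Suppose the path to its tip leaves the main line at $b_j$, through a child $c$. Some walk made that move, so Lemma 8.7(a) applies and $c$ is not the successor of $b_j$. By Lemma 9.1, $c$ is not viable in the pool, and hence not in the player's messages. This contradicts the retreat rule.

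So at all sufficiently late timeslots, every active honest player's log is a prefix of $T^*$. $\square$
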